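\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\proj}{\Lambda^{p-1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pareto Front Tracing Without the Implicit Function Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the global Pareto tracing theorem of L\"ohken, Bolten, Gottschalk and Klamroth. The theorem describes the minimizers of strictly convex weighted sums, as functions of the weights, by a system of partial differential equations (PDEs). We obtain the system from the sign of one directional derivative, taken between an explicit Euler step and the true minimizer. This replaces the implicit function theorem and the passage from local branches to a global solution. The local tracing theorem and the versions for inexact initial values follow from the global result.
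\end{abstract}

\section{Introduction}

When several objectives compete, one often wants to see the whole range of optimal compromises before choosing among them. We study the problem
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in\R^n}\ \bigl(f_1(x),\dots,f_p(x)\bigr),
\end{equation}
with $p\ge2$ and $f_1,\dots,f_p\in C^2(\R^n)$.

Minimizing a positively weighted sum of the objectives gives one such compromise. Tracing methods find others by following the minimizer as the weights change. \citet{bolten} do so for two objectives by integrating an ordinary differential equation, and \citet{loehken} treat any number of objectives with a system of PDEs. The main theorem of the latter paper, Theorem~3.2, assumes that each weighted sum is strictly convex and has a minimizer with invertible Hessian. It concludes that the minimizers are Pareto optimal, depend continuously differentiably on the weights, and form the only solution of the system through any one of them.

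The substance of this theorem is the differentiability of the minimizer, which \citet{loehken} take from the implicit function theorem. Written out, that route constructs a local branch of critical points, proves its continuity and then its differentiability, and identifies it with the minimizer. Yet the minimizers exist by assumption, and the system already says what their derivative should be. It is enough to verify that formula.

The contribution of this paper is such a verification, consisting of the single estimate~\eqref{eq:key}. It uses the definition of the derivative and the monotonicity of the slope of a convex function. No fixed point theorem, induction on the dimension, or preliminary proof of continuity is involved. The other three existence and uniqueness results of \citet[Theorems~3.1, 3.3 and~3.4]{loehken} are then consequences. We do not revisit their error estimates or their numerical scheme.

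Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:tracing} contains the proofs, and Section~\ref{sec:conclusions} concludes.

\section{Mathematical Background and Related Work}\label{sec:background}

\subsection{Multi-objective Optimization}

\begin{definition}
A point $z$ \emph{dominates} $x$ if $f_i(z)\le f_i(x)$ for all $i$ and one of these inequalities is strict. The point $x$ is \emph{Pareto optimal} if no point of $\R^n$ dominates it, and \emph{locally Pareto optimal} if no point of some neighborhood of $x$ does.
\end{definition}

Norms are Euclidean, and gradients and Hessians refer to the decision variable. We use the following basic facts. The slope of a convex function along a line is nondecreasing, and its Hessian is positive semidefinite. A function whose Hessian is positive definite on a convex set is strictly convex there. A critical point of a strictly convex function is its only minimizer, and hence its only critical point.

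\subsection{Weighted Sum Scalarization}

The weight space is the open convex set
\[
\proj=\{\lambda\in\R^{p-1}:\ \lambda_1,\dots,\lambda_{p-1}>0,\ \lambda_1+\dots+\lambda_{p-1}<1\}.
\]
For $\lambda\in\proj$, put $\lambda_p=1-\sum_{i<p}\lambda_i$ and $f_\lambda=\sum_{i=1}^p\lambda_if_i$. Let $B(z)$ be the $n\times(p-1)$ matrix with columns $\nabla f_i(z)-\nabla f_p(z)$. Then $\nabla f_\lambda(z)=\nabla f_p(z)+B(z)\lambda$ is differentiable in $(z,\lambda)$. Explicitly, for fixed $(z,\lambda)$ and $(w,h)\to0$,
\begin{equation}\label{eq:expansion}
\nabla f_{\lambda+h}(z+w)=\nabla f_\lambda(z)+\nabla^2f_\lambda(z)\,w+B(z)\,h+o(\|w\|+\|h\|).
\end{equation}

\subsection{Related Work}

The description of Pareto critical points as a manifold underlies the continuation method of \citet{hillermeier}. For strongly convex objectives, smoothness of the minimizer in the weights and the formula for its derivative appear in \citet[Theorem~3.1 and its proof]{hamada} and \citet[Proposition~1]{roy}. Both papers invoke the implicit function theorem, as do \citet{loehken}. That theorem is usually proved by a contraction or compactness argument. The elementary proof of \citet{oliveira} avoids both, using an injectivity lemma, a separate treatment of one equation, and an induction on the number of equations. For $p=2$, \citet{bolten} apply the Picard--Lindel\"of theorem and assume locally Lipschitz Hessians for this purpose.

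Our estimate adapts an idea from asymptotic statistics. \citet[Lemma~2]{hjort} locate the minimizer of a convex function by testing the function a short way along the ray from a predicted point. They stress that this gives convergence and the first-order expansion together. We apply their idea to slopes instead of function values, with the Euler step as the prediction. Related deterministic results are the relation between the second derivatives of a convex function and of its conjugate \citep{crouzeix}, and the quantitative expansions of perturbed minimizers in \citet{spokoiny}. The conservation law~\eqref{eq:conserved} and its use for uniqueness are taken from \citet{bolten} and \citet{loehken}, and the Pareto optimality of weighted sum minimizers is classical.

\section{Pareto Front Tracing by Convexity}\label{sec:tracing}

We state the system, prove the global theorem, and then deduce the local and the perturbed versions.

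\subsection{System of PDEs for Pareto Critical Points}

\paragraph{The PDE System}
In matrix form, the tracing system is
\begin{equation}\label{eq:PDE}
Dx(\lambda)=-\bigl(\nabla^2f_\lambda(x(\lambda))\bigr)^{-1}B(x(\lambda)),
\end{equation}
where $Dx$ has the columns $\partial_{\lambda_i}x$. A \emph{solution} on an open convex set $\U\subseteq\proj$ is a continuous map for which both sides exist and agree throughout $\U$. For any solution $z$, the chain rule gives
\[
\partial_{\lambda_i}\bigl[\nabla f_\lambda(z(\lambda))\bigr]=\nabla^2f_\lambda(z)\,\partial_{\lambda_i}z+\nabla f_i(z)-\nabla f_p(z)=0,\qquad i=1,\dots,p-1.
\]
Hence
\begin{equation}\label{eq:conserved}
\nabla f_\lambda(z(\lambda))\quad\text{is constant on }\U.
\end{equation}

\paragraph{Global Pareto Tracing}
Theorem~3.2 of \citet{loehken} is the case $\U=\proj$, $\V=\R^n$ of the following statement.

\begin{theorem}\label{thm:global}
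Let $\U\subseteq\proj$ and $\V\subseteq\R^n$ be open and convex. Suppose that, for each $\lambda\in\U$, the function $f_\lambda$ is strictly convex on $\V$ and has a minimizer $x(\lambda)$ over $\V$ at which its Hessian is invertible. Then $x$ is continuously differentiable and solves~\eqref{eq:PDE}. For any $\lambda^0\in\U$, it is the only solution $\U\to\V$ with value $x(\lambda^0)$ at $\lambda^0$. No point of $\V$ dominates any $x(\lambda)$.
\end{theorem}

\begin{proof}
Fix $\lambda\in\U$ and abbreviate $H=\nabla^2f_\lambda(x(\lambda))$ and $B=B(x(\lambda))$. Since $H$ is positive semidefinite and invertible, its least eigenvalue $m$ is positive. For small $h\ne0$, take the Euler step $y\in\V$ and write its error as a length times a unit vector:
\[
y=x(\lambda)-H^{-1}Bh,\qquad x(\lambda+h)=y+su,\qquad s\ge0,\quad\|u\|=1.
\]
Put $r=\min\{s,\|h\|\}$. The slope of $t\mapsto f_{\lambda+h}(y+tu)$ is nondecreasing and vanishes at $t=s$, so it is nonpositive at $t=r$. Moreover, $y+ru=x(\lambda)+w$, where $w=ru-H^{-1}Bh$ is $O(\|h\|)$ because $r\le\|h\|$. As $\nabla f_\lambda(x(\lambda))=0$, the expansion~\eqref{eq:expansion} gives
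\begin{equation}\label{eq:key}
\begin{aligned}
0\ \ge\ u^\top\nabla f_{\lambda+h}(y+ru)&=u^\top(Hw+Bh)+o(\|h\|)\\
&=r\,u^\top Hu+o(\|h\|)\ \ge\ mr+o(\|h\|).
\end{aligned}
\end{equation}
Thus $r/\|h\|=\min\{s/\|h\|,1\}$ tends to $0$ as $h\to0$, and so does $s/\|h\|$. This says that $x$ is differentiable at $\lambda$ with derivative $-H^{-1}B$, which is~\eqref{eq:PDE}. In particular $x$ is continuous. Hence so is the right-hand side of~\eqref{eq:PDE}, and $x\in C^1$.

If $z\colon\U\to\V$ is a solution with $z(\lambda^0)=x(\lambda^0)$, then $\nabla f_\lambda(z(\lambda))=0$ on $\U$ by~\eqref{eq:conserved}, and strict convexity gives $z=x$. Finally, all weights are positive, so a point of $\V$ dominating $x(\lambda)$ would have a smaller value of $f_\lambda$.
\end{proof}

The cutoff $r\le\|h\|$ is the reason that continuity need not be proved first. However far away $x(\lambda+h)$ might be, the gradient is expanded only within distance $O(\|h\|)$ of $x(\lambda)$.

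\begin{remark}\label{rem:regularity}
Continuity of the Hessians was used only to show that $Dx$ is continuous. If the $f_i$ are merely twice differentiable, the same proof gives Theorem~\ref{thm:global} with ``differentiable'' in place of ``continuously differentiable''. The $C^1$ implicit function theorem does not cover this case, and its conclusion can fail. For example, take $n=1$, $p=2$, $f_1(t)=f_2(t)-t$ and $f_2'(t)=\frac12+4t+t^2\sin(1/t)$, with $f_2'(0)=\frac12$. Then $f_2''\ge1$ and $x=(f_2')^{-1}$, and $x'(\lambda)=1/f_2''(x(\lambda))$ is discontinuous at $\lambda=\frac12$.
\end{remark}

\paragraph{Local Existence}
Near a nondegenerate local minimizer, the hypotheses of Theorem~\ref{thm:global} hold automatically. This yields Theorem~3.1 of \citet{loehken}, where no convexity is assumed.

\begin{theorem}\label{thm:local}
Let $\lambda^0\in\proj$, and let $x^0$ be a critical point of $f_{\lambda^0}$ with positive definite Hessian. There are open balls $\U\subseteq\proj$ about $\lambda^0$ and $\V$ about $x^0$ such that $f_\lambda$ has exactly one critical point $x(\lambda)$ in $\V$ for each $\lambda\in\U$. This point has positive definite Hessian and is locally Pareto optimal. The map $x$ is continuously differentiable and is the only solution $\U\to\R^n$ of~\eqref{eq:PDE} with $x(\lambda^0)=x^0$.
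\end{theorem}

\begin{proof}
Choose the balls so that $\nabla^2f_\lambda$ is positive definite on $\overline\V$ for all $\lambda\in\U$. By strict convexity, the inequality $f_\lambda>f_\lambda(x^0)$ holds on the compact sphere $\partial\V$ for $\lambda=\lambda^0$. After shrinking $\U$, it holds for all $\lambda\in\U$. The minimizer $x(\lambda)$ of $f_\lambda$ over $\overline\V$ then lies in $\V$ and is the only critical point in $\overline\V$. Theorem~\ref{thm:global} gives all assertions, provided that no solution $z\colon\U\to\R^n$ with $z(\lambda^0)=x^0$ leaves $\V$. But $z(\lambda)$ is critical for $f_\lambda$ by~\eqref{eq:conserved}, so the connected set $z(\U)$ misses $\partial\V$.
\end{proof}

\subsection{Dependence on Initial Conditions}

In computations, the initial value is only approximately critical. Following \citet{bolten}, call $z$ \emph{$\varepsilon$-critical} for $f_\lambda$ if $\|\nabla f_\lambda(z)\|\le\varepsilon$. Call it \emph{$\varepsilon'$-Pareto critical} if no direction $d$ satisfies $\nabla f_i(z)^\top d<0$ for all $i$ together with $\nabla f_j(z)^\top d\le-\varepsilon'\|d\|$ for some $j$. The next statement contains Theorems~3.3 and~3.4 of \citet{loehken}. We use their linear perturbation, applied to each objective.

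\begin{theorem}\label{thm:perturbed}
Let $\lambda^0\in\proj$ and $\varepsilon>0$, let $\widetilde x^0$ be $\varepsilon$-critical for $f_{\lambda^0}$, and put $c=\nabla f_{\lambda^0}(\widetilde x^0)$.
\begin{enumerate}
\item[(a)] If $\nabla^2f_{\lambda^0}(\widetilde x^0)$ is positive definite, then on some ball about $\lambda^0$ the system~\eqref{eq:PDE} has exactly one solution $\widetilde x$ with $\widetilde x(\lambda^0)=\widetilde x^0$.
\item[(b)] If $f_\lambda$ is strongly convex for each $\lambda\in\proj$, the same holds on all of $\proj$, and $\widetilde x(\lambda)$ is the minimizer of $f_\lambda(z)-c^\top z$ over $z\in\R^n$.
\end{enumerate}
In both cases $\widetilde x\in C^1$, and $\widetilde x(\lambda)$ is $\varepsilon$-critical for $f_\lambda$ and $\varepsilon'$-Pareto critical with $\varepsilon'=\varepsilon/\min_{1\le i\le p}\lambda_i$.
\end{theorem}

\begin{proof}
Subtract $c^\top z$ from every $f_i(z)$. The Hessians and $B$ are unchanged, and therefore so is~\eqref{eq:PDE}. Since the weights sum to one, the weighted sum becomes $f_\lambda(z)-c^\top z$, which has $\widetilde x^0$ as a critical point when $\lambda=\lambda^0$. Now (a) follows from Theorem~\ref{thm:local}. Part (b) follows from Theorem~\ref{thm:global}, because a strongly convex $C^2$ function on $\R^n$ is coercive and has positive definite Hessian. Both theorems give $\widetilde x\in C^1$.

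For the original objectives, \eqref{eq:conserved} gives $\nabla f_\lambda(\widetilde x(\lambda))=c$, and $\|c\|\le\varepsilon$. A direction $d$ violating $\varepsilon'$-Pareto criticality would satisfy $c^\top d<-\lambda_j\varepsilon'\|d\|\le-\varepsilon\|d\|$, contrary to the Cauchy--Schwarz inequality.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Convexity forces the minimizer at $\lambda+h$ to lie within $o(\|h\|)$ of the Euler step from the minimizer at $\lambda$. This one fact gives continuity, differentiability and the tracing system on the whole weight space, and conservation of the weighted gradient gives uniqueness. The global theorem thus needs no local existence theory. The local theorem is its restriction to a ball, and an inexact initial value is an exact one for linearly perturbed objectives.

\end{document}
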